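\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mat}[1]{\mathbf{#1}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\sketch}{\Omega}
\DeclareMathOperator{\prob}{\mathbb{P}}
\DeclareMathOperator{\expec}{\mathbb{E}}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\scpr}{\langle}{\rangle}

\title{Anti-concentration of sketched inner products\\ through polarization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short and elementary proof of a bound of Grigori, Piccinini and Simunec on the
probability that $\abs{\scpr{\sketch\vec x,\sketch\vec y}}\le\delta$, where
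$\vec x,\vec y\in\R^n$ are unit vectors and $\sketch\in\R^{s\times n}$ is a Gaussian sketching
matrix with $s\ge2$. The bound is the main theoretical result in their study of the randomized
two-sided Gram-Schmidt process. By polarization, the sketched inner product is, up to sign, an
exponential random variable plus an independent remainder. This observation replaces the Bessel
function estimates and the convolution inequality of the original proof, and lowers the bound from
$202\,s\delta$ to $2s\delta$. A separate short calculation gives the optimal coefficient of
$\delta$, which is at most $\sqrt{2s}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The two-sided Gram-Schmidt process turns two sets of vectors into bases $\mat Q$ and $\mat P$
with $\mat Q^T\mat P=\mat I$, and it underlies the nonsymmetric Lanczos algorithm
\cite{Lanczos50}. Each new pair of basis vectors is rescaled to have inner product one. If the two
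vectors are nearly orthogonal, the rescaling makes them long and the bases can become
ill-conditioned.

Building on the randomized Gram-Schmidt process of Balabanov and Grigori \cite{BG22}, Grigori,
Piccinini and Simunec \cite{GPS25} recently proposed to impose
$(\sketch\mat Q)^T\sketch\mat P=\mat I$ instead, where $\sketch\in\R^{s\times n}$ is a random
sketching matrix. To explain the better conditioning seen in their experiments, they show that
Gaussian sketches of two distinct unit vectors have inner product in $[-\delta,\delta]$ with
probability at most $202\,s\delta$, whatever the angle between the vectors
\cite[Proposition~4.1]{GPS25}. Their proof, the only one we know of in the literature, splits the
inner product into $s$ products of correlated Gaussian variables. The density of each product is
expressed through the Bessel function $K_0$ \cite{NP16}. Its $L^{3/2}$ norm is bounded by
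estimating $K_0$ separately near zero and at infinity, and the $s$ terms are then combined with
Young's convolution inequality.

Here we split the inner product differently, as a signed sum of $2s$ independent squares. Two of
the squares with the larger variance add up to an exponential variable, whose density is at most
$s$. Conditioning on all the other squares finishes the proof, so the distribution of a product
is never needed.

The ingredients are classical. Polarization is the usual way to pass from norms to inner products
under random projections; in particular, Kab\'an \cite{Kaban15} uses it to study deviations and
sign changes of Gaussian sketched inner products. The resulting representation as a weighted
difference of independent $\chi^2$ variables is recorded in \cite[eq.~(2.15)]{Gaunt21}. It is also
standard that adding an independent variable cannot increase the largest probability of an
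interval of given length \cite[Lemma~1.11]{Petrov95}. For general Gaussian quadratic forms, such
probabilities have been bounded through characteristic functions, see \cite{BNU20} for nonnegative
forms and \cite{CK26} for arbitrary signs; the latter paper also points out the special role of two
equal coefficients of the same sign. Our contribution is to notice that the elementary facts alone
give the bound of \cite{GPS25}. None of the cited results is assumed below.

Section~\ref{sec:preliminaries} recalls two properties of Gaussian variables, and
Section~\ref{sec:analysis} proves the bound. Section~\ref{sec:constant}, which is not needed for
that proof, finds the optimal constant. We close with some comments in
Section~\ref{sec:conclusions}.

\subsection{Notation}

Vectors are written in bold lowercase, and $(\vec z)_i$ is the $i$-th entry of $\vec z$. The
symbols $\scpr{\cdot,\cdot}$ and $\norm{\cdot}$ stand for the Euclidean inner product and norm. As
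in \cite{GPS25}, a Gaussian sketching matrix $\sketch\in\R^{s\times n}$ has independent
$\mathcal N(0,1/s)$ entries. The vectors to which it is applied are deterministic.

\section{Preliminaries}
\label{sec:preliminaries}

We need two textbook facts, and we verify both.

\subsection{Sketches of orthogonal vectors}
\label{subsec:independence}

For $\vec u,\vec v\in\R^n$, the entries of $\sketch\vec u$ and $\sketch\vec v$ are centered and
jointly Gaussian, with variances $\norm{\vec u}^2/s$ and $\norm{\vec v}^2/s$, respectively.
Entries that come from different rows of $\sketch$ are uncorrelated, and
$\expec[(\sketch\vec u)_i(\sketch\vec v)_i]=\scpr{\vec u,\vec v}/s$. Hence, if
$\scpr{\vec u,\vec v}=0$, all $2s$ entries are independent. This includes the case
$\vec v=\vec 0$.

\subsection{Sums of two squares}
\label{subsec:exponential}

If $g_1$ and $g_2$ are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$, polar
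coordinates give
\begin{equation*}
  \prob(g_1^2+g_2^2>t)=\int_{\sqrt t}^\infty\frac{r}{\sigma^2}\,e^{-r^2/(2\sigma^2)}\,dr
  =e^{-t/(2\sigma^2)},\qquad t\ge0.
\end{equation*}
Thus $g_1^2+g_2^2$ is exponentially distributed, and its density is at most $1/(2\sigma^2)$.

\section{Theoretical analysis}
\label{sec:analysis}

We now prove \cite[Proposition~4.1]{GPS25}, with $2$ in place of $202$. The range of $\delta$ in
the second inequality is discussed in Remark~\ref{rem:range}.

\begin{proposition}
\label{prop:main}
Let $\sketch\in\R^{s\times n}$ be a Gaussian sketching matrix with $s\ge2$. Any unit vectors
$\vec x,\vec y\in\R^n$ satisfy
\begin{alignat}{2}
  \prob(\abs{\scpr{\sketch\vec x,\sketch\vec y}}\le\delta)&\le2s\delta
    &\qquad&\text{for }\delta>0,\label{eqn:general}\\
  \prob(\abs{\scpr{\sketch\vec x,\sketch\vec x}}\le\delta)&\le(\delta e^{1-\delta})^{s/2}
    &\qquad&\text{for }0<\delta\le1.\label{eqn:equal}
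\end{alignat}
\end{proposition}

\begin{proof}
Replacing $\vec y$ by $-\vec y$ if necessary, assume $\scpr{\vec x,\vec y}\ge0$. The vectors
$\vec u=(\vec x+\vec y)/2$ and $\vec v=(\vec x-\vec y)/2$ are orthogonal,
$\norm{\vec u}^2=(1+\scpr{\vec x,\vec y})/2\ge1/2$, and
\begin{equation}
\label{eqn:polarization}
  \scpr{\sketch\vec x,\sketch\vec y}
  =\norm{\sketch\vec u}^2-\norm{\sketch\vec v}^2
  =\underbrace{(\sketch\vec u)_1^2+(\sketch\vec u)_2^2}_{=:\,E}{}+R,
\end{equation}
where $R$ collects the other $2s-2$ signed squares. By Section~\ref{subsec:independence}, $E$ and
$R$ are independent. By Section~\ref{subsec:exponential}, the density of $E$ is at most
$s/(2\norm{\vec u}^2)\le s$. Given $R$, the event $\abs{E+R}\le\delta$ confines $E$ to an interval
of length $2\delta$, so it has probability at most $2s\delta$. This proves \eqref{eqn:general}.

For \eqref{eqn:equal}, note that $\vec g=\sqrt s\,\sketch\vec x$ is a standard Gaussian vector.
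Substitute $\vec g=\sqrt\delta\,\vec z$, and use that
$-\delta\norm{\vec z}^2\le(1-\delta)s-\norm{\vec z}^2$ when $\norm{\vec z}^2\le s$:
\[
  \prob(\norm{\vec g}^2\le s\delta)
  =\delta^{s/2}\int_{\norm{\vec z}^2\le s}\frac{e^{-\delta\norm{\vec z}^2/2}}{(2\pi)^{s/2}}\,d\vec z
  \le(\delta e^{1-\delta})^{s/2}\int_{\R^s}\frac{e^{-\norm{\vec z}^2/2}}{(2\pi)^{s/2}}\,d\vec z
  =(\delta e^{1-\delta})^{s/2}.\qedhere
\]
\end{proof}

\begin{remark}
\label{rem:range}
Inequality \eqref{eqn:equal} is the usual Chernoff bound for the lower tail of a $\chi^2$
variable, and the calculation above is its standard proof by change of measure. In \cite{GPS25} it
is quoted from the literature and stated for all $\delta>0$, but the restriction to the lower tail
must be understood there too: as $\delta\to\infty$, the left side tends to $1$ and the right side
to $0$. Already for $s=\delta=2$ the two sides are $1-e^{-2}>0.86$ and $2/e<0.74$.
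\end{remark}

\begin{remark}
\label{rem:endpoints}
The proof of \eqref{eqn:general} treats all angles and all $s\ge2$ at once. In comparison, the
density formula in \cite{GPS25} requires $\vec y\ne\pm\vec x$, and Young's inequality is applied
there to three summands, which leaves out $s=2$. No bound linear in $\delta$ holds for $s=1$,
since for $\vec y=\pm\vec x$ the probability is then asymptotic to $\sqrt{2\delta/\pi}$ as
$\delta\to0$.
\end{remark}

\section{The optimal constant}
\label{sec:constant}

It is suggested in \cite[Remark~4.2]{GPS25} that the dependence on $s$ can be improved as well.
Keeping all the squares in \eqref{eqn:polarization}, instead of only two, shows exactly by how
much.

\begin{proposition}
\label{prop:sharp}
In the setting of Proposition~\ref{prop:main}, for every $\delta>0$ we have
\begin{equation*}
  \prob(\abs{\scpr{\sketch\vec x,\sketch\vec y}}\le\delta)\le c_s\delta\le\sqrt{2s}\,\delta,
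  \qquad\text{where}\quad c_s:=\frac{s\,\Gamma((s-1)/2)}{\sqrt\pi\,\Gamma(s/2)}.
\end{equation*}
If $\scpr{\vec x,\vec y}=0$, the probability is asymptotic to $c_s\delta$ as $\delta\to0$, so
$c_s$ cannot be lowered.
\end{proposition}

\begin{proof}
With $\vec u$ and $\vec v$ as before, put $b=\norm{\vec v}^2=1-\norm{\vec u}^2$. By
\eqref{eqn:polarization} and Section~\ref{subsec:independence},
$s\scpr{\sketch\vec x,\sketch\vec y}$ has the distribution of
\begin{equation*}
  (1-b)W-bW'=T(B-b),\qquad T:=W+W',\quad B:=W/T,
\end{equation*}
where $W$ and $W'$ are independent $\chi^2$ variables with $s$ degrees of freedom. Their joint
density is proportional to $(ww')^{s/2-1}e^{-(w+w')/2}$. The classical beta-gamma substitution
$(w,w')=(t\beta,t(1-\beta))$ has Jacobian of absolute value $t$, and turns this expression into
$t^{s-1}e^{-t/2}\,(\beta(1-\beta))^{s/2-1}$. Hence $T$ and $B$ are independent,
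$\expec[1/T]=1/(2s-2)$, and $B$ has density
\begin{equation*}
  f(\beta)=\frac{\Gamma(s)}{\Gamma(s/2)^2}\,(\beta(1-\beta))^{s/2-1}\quad\text{on }(0,1),
\end{equation*}
with $f=0$ elsewhere. Since $s\ge2$, the maximum of $f$ is $f(1/2)$, which equals
$2\Gamma((s+1)/2)/(\sqrt\pi\,\Gamma(s/2))$ by the duplication formula for $\Gamma$. Conditioning
on $T$, we find
\begin{equation}
\label{eqn:beta}
  \frac1\delta\prob(\abs{\scpr{\sketch\vec x,\sketch\vec y}}\le\delta)
  =\expec\biggl[\frac1\delta\int_{b-s\delta/T}^{b+s\delta/T}f(\beta)\,d\beta\biggr]
  \le\expec\biggl[\frac{2s\,f(1/2)}{T}\biggr]=\frac{s\,f(1/2)}{s-1}=c_s.
\end{equation}
If $\scpr{\vec x,\vec y}=0$, then $b=1/2$. As $\delta\to0$, the first bracket in \eqref{eqn:beta}
then converges almost surely to the second, which dominates it, so the left side tends to $c_s$.

It remains to check that $c_s\le\sqrt{2s}$. Equality holds for $s=2$. For $s\ge3$, log-convexity
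of $\Gamma$ gives $\Gamma((s+1)/2)\le\sqrt{s/2}\;\Gamma(s/2)$, so that $f(1/2)\le\sqrt{2s/\pi}$,
while $s/(s-1)\le3/2<\sqrt\pi$.
\end{proof}

\begin{remark}
Stirling's formula gives $c_s\sim\sqrt{2s/\pi}$ as $s\to\infty$. The limit for orthogonal vectors
can also be read from the known value of the density at the origin \cite[eq.~(2.3)]{Gaunt21}.
Inequality \eqref{eqn:beta} shows that the same constant serves for every angle and every
$\delta$.
\end{remark}

\section{Concluding remarks}
\label{sec:conclusions}

We have shown that the bound of Grigori, Piccinini and Simunec follows from polarization and the
exponential distribution of a sum of two Gaussian squares. The same decomposition gives the optimal
constant, which grows like $\sqrt s$. As in the original statement, the two vectors are fixed
independently of $\sketch$. The vectors produced by the randomized two-sided Gram-Schmidt process
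depend on $\sketch$ from the second step on, so a bound on the condition numbers of the computed
bases would require a further argument.

\end{document}
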